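# A Fixed-point Approach to the Learning Curve of Least-squares Importance Fitting

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main convergence theorem for *least-squares importance fitting* (LSIF), the learning-curve formula of Kanamori, Hido, and Sugiyama (2009). One linear fixed-point equation identifies the active set and expresses the excess loss exactly, and the formula follows from two covariances. Block-matrix inversion, matrix series, large deviation theory, and the central limit theorem are not used. We also justify taking the expectation of the remainder, a step that the original proof omits. The expected loss can be infinite at every sample size. We prove the formula whenever its terms are finite, and we remove the restriction on the relative sizes of the two samples. The same argument gives the learning curve of unconstrained LSIF.

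**Keywords:** density ratio, learning curve, strict complementarity, non-negative least squares, delta method

## 1. Introduction

The ratio of a test density to a training density, called the *importance*, is the weight that corrects a loss function under covariate shift (Shimodaira, 2000). Kanamori et al. (2009) proposed to estimate it by fitting a non-negative combination of basis functions under the squared loss. Their Theorem 3 gives the *learning curve* of this estimator, LSIF: it determines the expected loss up to the order of the inverse training sample size.

Their proof writes the optimality conditions as a bordered linear system and inverts it blockwise. It then shows by large deviation theory that the empirical and ideal active sets agree, expands the inverse to second order, and applies the central limit theorem. The resulting remainder is small in probability, but its expectation is not bounded. This matters because the empirical Gram matrix may be nearly singular.

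Our idea is to work directly with the estimation error $\delta$. When the sampling noise is small, $\delta$ solves an equation of the form $\delta=A(r-\Delta\delta)$, where $r$ and $\Delta$ are centered sample averages. The excess loss is then a product of two affine functions of $\delta$, and the first approximation $\delta\approx Ar$ is all that is needed. When the noise is large, non-negativity bounds each coefficient by a ratio of two scalar averages.

This yields a simpler proof and a stronger statement. The original theorem requires the test sample size to grow faster than the square of the training sample size, whereas ours allows any relative growth.

Section 2 states the result for LSIF, and Section 3 treats its unconstrained variant. Section 4 illustrates the finiteness condition, Section 5 discusses earlier work, and Section 6 concludes. Appendices A–C contain the whole proof of the main theorem. Readers who only want to see where the formula comes from may go directly to Appendix C.

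## 2. Least-squares Importance Fitting

We first recall the estimator and then state its learning curve.

### 2.1 Formulation and Notation

Let $\{x_i^{\rm tr}\}_{i=1}^{n_{\rm tr}}$ and $\{x_j^{\rm te}\}_{j=1}^{n_{\rm te}}$ be independent i.i.d. samples from densities $p_{\rm tr}$ and $p_{\rm te}$, and put $n=\min(n_{\rm tr},n_{\rm te})$. Let $\varphi=(\varphi_1,\ldots,\varphi_b)^\top$ be a fixed vector of non-negative basis functions for which
$$
H=\int\varphi\varphi^\top p_{\rm tr}\,dx,\qquad h=\int\varphi\,p_{\rm te}\,dx
$$
are finite. Write $\widehat H$ and $\widehat h$ for the corresponding sample averages, and put $\Delta=\widehat H-H$. We keep the standing assumption of Kanamori et al. (2009, Section 2.3) that $\widehat H$ is invertible, almost surely at the sample sizes considered. In particular, $H$ is positive definite.

The loss of the importance model $\alpha^\top\varphi$ is
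$$
J(\alpha)=\tfrac12\alpha^\top H\alpha-h^\top\alpha .
$$
It is bounded below, and an estimator has finite expected loss exactly when it is square integrable. For a fixed $\lambda\ge0$, the LSIF estimator $\widehat\alpha$ is the unique solution of
$$
\min_{\alpha\ge0_b}\left[\tfrac12\alpha^\top\widehat H\alpha-\widehat h^\top\alpha+\lambda1_b^\top\alpha\right].\tag{1}
$$
Inequalities and maxima of vectors are taken coordinatewise. The *Karush-Kuhn-Tucker (KKT) conditions* (Boyd and Vandenberghe, 2004) say that $\alpha$ solves (1) if and only if
$$
\alpha\ge0_b,\qquad \xi:=\widehat H\alpha-\widehat h+\lambda1_b\ge0_b,\qquad \alpha_\ell\xi_\ell=0\ \text{ for all }\ell.\tag{2}
$$

Let $\alpha^*$ solve (1) with $(H,h)$ in place of $(\widehat H,\widehat h)$, and let $\xi^*=H\alpha^*-h+\lambda1_b$. The *active set* is $\mathcal A=\{\ell\mid\alpha^*_\ell=0\}$, so $\xi^*$ vanishes outside $\mathcal A$. *Strict complementarity* means that
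$$
\xi^*_\ell>0\quad\text{for all }\ell\in\mathcal A.\tag{3}
$$
Let $E$ consist of the rows of the identity matrix indexed by $\mathcal A$, and define
$$
A=H^{-1}-H^{-1}E^\top(EH^{-1}E^\top)^{-1}EH^{-1},\tag{4}
$$
with $A=H^{-1}$ if $\mathcal A$ is empty. Put
$$
a=A1_b,\qquad w^*=\alpha^{*\top}\varphi,\qquad v=a^\top\varphi .
$$
We write $C_{w,w'}$ for the cross-covariance matrix of $w\varphi$ and $w'\varphi$ under $p_{\rm tr}$, and $\Sigma$ for the covariance matrix of $\varphi$ under $p_{\rm te}$. Norms are Euclidean or operator norms. All constants, including those in $O(\cdot)$, are deterministic and independent of the sample sizes.

### 2.2 Convergence Analysis of LSIF

We say that an estimator $\widehat\theta$ satisfies the *growth bound* if there is a constant $K$ such that, for all large $n$,
$$
\|\widehat\theta\|^2\le K\|\widehat h\|^2+Y,\qquad\text{where } Y\ge0\text{ and }\mathbb E[Y]=o(1/n).\tag{5}
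$$

**Lemma 1** *If $\mathbb E[J(\widehat\alpha)]$ is finite for one pair of sample sizes, then $\Sigma$ is finite and $\widehat\alpha$ satisfies the growth bound.*

Appendix A contains the proof. The next lemma, proved in Appendix B, shows that the growth bound allows a local expansion to be averaged.

**Lemma 2** *Consider finitely many centered training or test averages of fixed square-integrable functions, including the entries of $\widehat h-h$. Let $\varepsilon$ be their largest absolute value, and let $Q$ be a fixed polynomial of degree at most two in them. Suppose that $\widehat\theta$ satisfies the growth bound and that, for some fixed $\theta^*$ and $\varepsilon_0>0$,*
$$
J(\widehat\theta)-J(\theta^*)=Q+O(\varepsilon^3)\quad\text{whenever }\varepsilon\le\varepsilon_0 .
$$
*Then $\mathbb E[J(\widehat\theta)]=J(\theta^*)+\mathbb E[Q]+o(1/n)$.*

We can now state the main theorem.

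**Theorem 3** *Fix $\lambda\ge0$ and suppose that*

(a) *strict complementarity (3) holds;*

(b) *$C_{w^*,w^*}$ is finite, and $\mathbb E[J(\widehat\alpha)]$ is finite for at least one pair of sample sizes.*

*Then, as $n\to\infty$,*
$$
\mathbb E[J(\widehat\alpha)]=J(\alpha^*)+\frac{\operatorname{tr}\big(A(C_{w^*,w^*}-2\lambda C_{w^*,v})\big)}{2n_{\rm tr}}+\frac{\operatorname{tr}(A\Sigma)}{2n_{\rm te}}+o\!\left(\frac1n\right).\tag{6}
$$
*In particular, if also $n_{\rm te}/n_{\rm tr}\to\infty$, then*
$$
\mathbb E[J(\widehat\alpha)]=J(\alpha^*)+\frac{\operatorname{tr}\big(A(C_{w^*,w^*}-2\lambda C_{w^*,v})\big)}{2n_{\rm tr}}+o\!\left(\frac1{n_{\rm tr}}\right).\tag{7}
$$

See Appendix C for the proof. Theorem 3 of Kanamori et al. (2009) asserts Eq. (7) under (a) and the stronger condition $n_{\rm te}/n_{\rm tr}^2\to\infty$. Condition (b) is not written there, but it loses no generality. If it fails, then either the matrix $C_{w^*,w^*}$ in Eq. (7) is undefined or the left-hand side is always infinite. Section 4.1 shows that the latter can happen.

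## 3. Unconstrained Formulation

Unconstrained LSIF (uLSIF) is the estimator
$$
\widehat\beta=\max(0_b,\widetilde\beta),\qquad\widetilde\beta=(\widehat H+\lambda I_b)^{-1}\widehat h .
$$
This section applies the same ideas to it. Nothing here is needed for Theorem 3.

### 3.1 Convergence Analysis of uLSIF

Let $B=H+\lambda I_b$, $\beta^\circ=B^{-1}h$, and $\beta^*=\max(0_b,\beta^\circ)$. Let $D$ be the diagonal matrix with $D_{\ell,\ell}=0$ if $\beta^\circ_\ell<0$ and $D_{\ell,\ell}=1$ otherwise. Put
$$
F=B^{-1}DHDB^{-1},\qquad q=B^{-1}D(H\beta^*-h),\qquad w^\circ=\beta^{\circ\top}\varphi,\qquad u=q^\top\varphi .
$$

**Theorem 4** *Fix $\lambda\ge0$ and suppose that*

(a) *no coordinate of $\beta^\circ$ is zero;*

(b) *$\varphi$ has finite fourth moments under $p_{\rm tr}$ and finite second moments under $p_{\rm te}$;*

(c) *if $\lambda=0$, then $\mathbb E[J(\widehat\beta)]$ is finite for at least one pair of sample sizes.*

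*Then, as $n\to\infty$,*
$$
\mathbb E[J(\widehat\beta)]=J(\beta^*)+\frac{\operatorname{tr}(FC_{w^\circ,w^\circ}+2B^{-1}C_{w^\circ,u})}{2n_{\rm tr}}+\frac{\operatorname{tr}(F\Sigma)}{2n_{\rm te}}+o\!\left(\frac1n\right).\tag{8}
$$

This is proved in Appendix D. Letting $n_{\rm te}/n_{\rm tr}\to\infty$ recovers Theorem 5 of Kanamori et al. (2009). Their proof uses (b) when it applies the central limit theorem to $\widehat H$ and $\widehat h$, and (c) is necessary for the conclusion.

### 3.2 Approximation Error Bound for uLSIF

Non-negativity also shortens the comparison between uLSIF and LSIF. Write $\|z\|_{\widehat H}^2=z^\top\widehat Hz$ and $s=\sum_i\varphi(x_i^{\rm tr})$, and let $\widehat\alpha(\lambda')$ be the LSIF solution with parameter $\lambda'$.

**Theorem 5 (Norm bound)** *If $0<\varphi_\ell\le1$ for all $\ell$ and $\widehat\beta\ne0_b$, then*
$$
\frac{\inf_{\lambda'\ge0}\|\widehat\alpha(\lambda')-\widehat\beta\|_{\widehat H}}{s^\top\widehat\beta}\le\frac{\|\widehat\beta\|_{\widehat H}}{s^\top\widehat\beta}\le\frac1{\min_\ell s_\ell}.
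$$

The proof is in Appendix E. This implies the norm bound of Kanamori et al. (2009, Theorem 6), whose last term carries the additional factor $b^2(1+b/\lambda)/\min_\ell\widehat h_\ell\ge1$.

## 4. Illustrative Examples

Two examples clarify condition (b) of Theorem 3.

### 4.1 Infinite Expected Loss

On the real line, take $b=1$, $\lambda=0$, and
$$
p_{\rm tr}(x)=p_{\rm te}(x)=\tfrac12e^{-|x|},\qquad\varphi(x)=e^{-x^2/2}.
$$
Then $\alpha^*=h/H>0$, so (3) holds vacuously, and $\widehat\alpha=\widehat\beta=\widehat h/\widehat H$. With probability $e^{-n_{\rm tr}t}$, all training points satisfy $|x|>t$, in which case $\widehat H\le e^{-t^2}$. Hence
$$
\mathbb E[\widehat\alpha^2]\ge h^2e^{2t^2-n_{\rm tr}t}\quad\text{for every }t>0 .
$$
The expected loss is therefore infinite at every sample size, even though the basis function is a bounded Gaussian kernel.

### 4.2 Finite Expected Loss

Suppose that $\varphi$ is bounded and that $\int\varphi_\ell^{-\tau}p_{\rm tr}\,dx<\infty$ for some $\tau>0$ and all $\ell$. The arithmetic-geometric mean inequality gives
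$$
\mathbb E[\widehat H_{\ell,\ell}^{-2}]\le\Big(\int\varphi_\ell^{-4/n_{\rm tr}}p_{\rm tr}\,dx\Big)^{n_{\rm tr}}<\infty\qquad\text{for }n_{\rm tr}\ge4/\tau .
$$
Since $\widehat\alpha_\ell\le\widehat h_\ell/\widehat H_{\ell,\ell}$ by Eq. (9) below, condition (b) holds. This covers Gaussian kernels with fixed distinct centers when $p_{\rm tr}$ is Gaussian or has bounded support.

## 5. Relation to Existing Work

We compare our argument with the original one and record the sources of its ingredients.

### 5.1 The Original Proof

The formula (7) is due to Kanamori et al. (2009), and theirs is the only earlier proof of it that we know. Table 1 compares the two arguments. Its first four rows cover their Appendices A–C and the supporting algebra in their Section 2.3, all of which our Appendix C replaces. Our two lemmas supply the last row.

| Step | Kanamori et al. (2009) | This paper |
|---|---|---|
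| Solving the KKT system | Invertibility lemma and block inversion | Fixed point (11) |
| Finding the active set | Continuity and the large deviation principle | Sign check at that fixed point |
| Expanding the loss | Second-order series for the bordered inverse | Exact identity (13) and $\delta\approx Ar$ |
| Computing the coefficient | Limiting covariances of the entries of $\widehat H$ | Two exact covariances |
| Averaging the remainder | Not addressed | Lemmas 1 and 2 |

Table 1: The two proofs of the learning-curve formula.

### 5.2 Sensitivity Analysis and the Delta Method

Stability of the active set under strict complementarity is classical (Fiacco, 1976) and also underlies the original proof. Constructing a candidate on the ideal support and then checking the KKT conditions is known as the *primal-dual witness* method (Wainwright, 2009).

Lemma 2 is a version of the delta method for moments (Cramér, 1946; Hurt, 1976; Khan, 2004). Such results need a boundedness or growth hypothesis. The loss of LSIF is unbounded near $\widehat H=0$, and Lemma 1 provides the substitute.

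### 5.3 Least Squares with Random Design

For ordinary least squares, Mourtada (2022) bounds the expected risk through negative moments of the smallest eigenvalue of the sample covariance matrix, under a small-ball condition. For LSIF we need only the diagonal entries of $\widehat H$. This is an instance of the regularizing effect of sign constraints studied by Slawski and Hein (2013) and Meinshausen (2013). The leave-one-out identity used for uLSIF at $\lambda=0$ is taken from Dereziński and Warmuth (2018).

## 6. Conclusions

The learning curve of LSIF follows from one fixed-point equation and two covariances, and non-negativity reduces the control of the remainder to scalar inequalities. Under strict complementarity, the formula holds whenever its terms are finite, and one extra term accounts for the test sample. Like the original analysis, ours treats the basis as fixed. Bases that depend on the sample or grow with it are not covered.

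## Appendix A. Growth of the LSIF Solution

This appendix proves Lemma 1.

Put $g=\max(0_b,\widehat h-\lambda1_b)$. The entries of $\widehat H$ are non-negative, so (2) gives $(\widehat H\widehat\alpha)_\ell\ge g_\ell$, with equality when $\widehat\alpha_\ell>0$. Consequently,
$$
\widehat\alpha_\ell\le\frac{g_\ell}{\widehat H_{\ell,\ell}},\qquad
\|g\|\cdot\frac1{\|\widehat H\|}\le\|\widehat\alpha\|,\qquad
\frac{g_\ell^2}{\|g\|}\cdot\frac1{\widehat H_{\ell,\ell}}\le\|\widehat\alpha\|,\tag{9}
$$
where $0/0=0$. The last bound follows from the Cauchy-Schwarz inequality:
$$
g_\ell^2\le(\widehat H\widehat\alpha)_\ell^2\le\widehat H_{\ell,\ell}\,\widehat\alpha^\top\widehat H\widehat\alpha=\widehat H_{\ell,\ell}\,g^\top\widehat\alpha .
$$

Let $\widehat\alpha$ be square integrable at $(n_{\rm tr},n_{\rm te})=(n_0,m_0)$. Each product in Eq. (9) has independent factors, so its second moment factorizes. The second bound therefore shows that $g$ is square integrable. Since $0_b\le\varphi(x_1^{\rm te})\le m_0(g+\lambda1_b)$, the matrix $\Sigma$ is finite.

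Fix $\ell$. If $\varphi_\ell\le\lambda$ almost surely under $p_{\rm te}$, the first bound gives $\widehat\alpha_\ell=0$ at all sample sizes. Otherwise $g_\ell>0$ with positive probability, and the third bound shows that $M=\mathbb E[\widehat H_{\ell,\ell}^{-2}]$ is finite at $n_{\rm tr}=n_0$.

Now let $n_{\rm tr}\ge n_0$ and $k=\lfloor n_{\rm tr}/n_0\rfloor$. Let $V_1,\ldots,V_k$ be the averages of $\varphi_\ell^2$ over $k$ disjoint blocks of $n_0$ training points. The blocks contain at least half of the sample, so
$$
\widehat H_{\ell,\ell}\ge\frac{V_1+\cdots+V_k}{2k}\ge\frac12(V_1\cdots V_k)^{1/k}.
$$
By independence of the blocks, $W=\widehat H_{\ell,\ell}^{-2}/(8M)$ satisfies $\mathbb E[W^k]\le2^{-k}$. Since $W\le1+W^k$, the first bound in Eq. (9) yields
$$
\widehat\alpha_\ell^2\le8M\widehat h_\ell^2+8M\widehat h_\ell^2W^k .
$$
The last term has expectation $O(2^{-k})=o(1/n)$, because $\widehat h$ is independent of $W$ and has bounded second moments. Summing over $\ell$ gives Eq. (5). ∎

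## Appendix B. Expectation of the Remainder

This appendix proves Lemma 2.

Let $R=J(\widehat\theta)-J(\theta^*)-Q$ and $\psi(t)=\min(t^2,|t|^3)$. When $\varepsilon>\varepsilon_0$, each of $1$, $\|\widehat h\|^2$, and $Q$ is $O(\varepsilon^2)$, so Eq. (5) gives $R=O(\varepsilon^2+Y)$. Together with the hypothesis for $\varepsilon\le\varepsilon_0$, this shows that $R=O(\psi(\varepsilon)+Y)$ always.

It therefore suffices to show that $\mathbb E[\psi(Z)]=o(1/m)$ when $Z$ is an average of $m$ i.i.d. centered variables of finite variance. Given $\eta>0$, use truncation to split each variable into a bounded centered part and a centered part of variance at most $\eta$. Write $Z=S+T$ accordingly. Then $\mathbb E[S^4]=O(m^{-2})$ and $\psi(Z)\le\psi(2S)+\psi(2T)$, so
$$
\mathbb E[\psi(Z)]\le8\,\mathbb E[|S|^3]+4\,\mathbb E[T^2]\le O(m^{-3/2})+4\eta/m .
$$
Thus $\limsup_m m\,\mathbb E[\psi(Z)]\le4\eta$ for every $\eta>0$. ∎

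## Appendix C. Fixed Point and Learning Curve of LSIF

This appendix proves Theorem 3.

Let $L$ be the space of vectors that vanish on $\mathcal A$. Eq. (4) shows that $A$ is symmetric, that $EA=0$, and that the columns of $HA-I_b$ lie in the range of $E^\top$. Thus, for every vector $y$,
$$
Ay\in L,\qquad\text{and }HAy\text{ agrees with }y\text{ outside }\mathcal A.\tag{10}
$$
Put $r=\widehat h-h-\Delta\alpha^*$. Let $\varepsilon$ be the largest absolute value among the entries of $\widehat h-h$ and the entries $\Delta_{\ell,k}$ with $k\notin\mathcal A$. Then $\Delta z=O(\varepsilon\|z\|)$ for $z\in L$, and $r=O(\varepsilon)$. These averages have finite variances, by Lemma 1 and by (b), since $0\le\varphi_\ell\varphi_k\le\varphi_\ell w^*/\alpha_k^*$ for $k\notin\mathcal A$.

**The solution.** For $\varepsilon$ below a positive constant, the map $z\mapsto A(r-\Delta z)$ is a contraction of $L$ with factor at most $1/2$. Its fixed point satisfies
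$$
\delta=A(r-\Delta\delta),\qquad\text{hence}\quad\delta=O(\varepsilon)\quad\text{and}\quad\delta=Ar+O(\varepsilon^2).\tag{11}
$$
The gradient of the objective in (1) at $\alpha^*+\delta$ is
$$
\xi=\xi^*+H\delta-(r-\Delta\delta).\tag{12}
$$
By Eq. (10), $\alpha^*+\delta$ vanishes on $\mathcal A$ and $\xi$ vanishes outside $\mathcal A$. Their remaining coordinates are within $O(\varepsilon)$ of those of $\alpha^*$ and $\xi^*$, which are positive by the definition of $\mathcal A$ and by (3). So there is a constant $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$, the conditions (2) hold and $\widehat\alpha=\alpha^*+\delta$.

**The loss.** Since $\delta\in L$, we have $\delta^\top\xi^*=\delta^\top\xi=0$. Eqs. (11) and (12) then give
$$
(H\alpha^*-h)^\top\delta=-\lambda1_b^\top\delta=-\lambda a^\top(r-\Delta\delta),\qquad\delta^\top H\delta=\delta^\top(r-\Delta\delta).
$$
As $J$ is quadratic, we obtain for $\varepsilon\le\varepsilon_0$ the exact identity
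$$
J(\widehat\alpha)-J(\alpha^*)=\left(\tfrac12\delta-\lambda a\right)^\top(r-\Delta\delta).\tag{13}
$$
Substituting $\delta=Ar+O(\varepsilon^2)$ shows that this equals $Q+O(\varepsilon^3)$, where
$$
Q=-\lambda a^\top r+\tfrac12r^\top Ar+\lambda(\Delta a)^\top Ar .
$$
Because $\alpha^*,a\in L$, this is a polynomial of degree at most two in the averages that define $\varepsilon$.

**The expectation.** The vectors $\Delta\alpha^*$ and $\Delta a$ are the centered training averages of $w^*\varphi$ and $v\varphi$, and they are independent of $\widehat h$. Hence
$$
\mathbb E[r]=0_b,\qquad\mathbb E[rr^\top]=\frac{C_{w^*,w^*}}{n_{\rm tr}}+\frac\Sigma{n_{\rm te}},\qquad\mathbb E[r(\Delta a)^\top]=-\frac{C_{w^*,v}}{n_{\rm tr}}.\tag{14}
$$
So $\mathbb E[Q]$ is the sum of the two trace terms in Eq. (6), and Lemmas 1 and 2 complete the proof. ∎

## Appendix D. Fixed Point and Learning Curve of uLSIF

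This appendix proves Theorem 4.

Let $\varepsilon$ be the largest absolute entry of $\Delta$ and $\widehat h-h$, and put $r=\widehat h-h-\Delta\beta^\circ$. The error $\delta=\widetilde\beta-\beta^\circ$ satisfies $\delta=B^{-1}(r-\Delta\delta)$. For small $\varepsilon$, it follows that $\delta=B^{-1}r+O(\varepsilon^2)$. By (a), $\widetilde\beta$ and $\beta^\circ$ then have the same signs, so $\widehat\beta-\beta^*=D\delta$ and
$$
\begin{aligned}
J(\widehat\beta)-J(\beta^*)&=q^\top(r-\Delta\delta)+\tfrac12\delta^\top DHD\delta\\
&=q^\top r-(\Delta q)^\top B^{-1}r+\tfrac12r^\top Fr+O(\varepsilon^3).
\end{aligned}
$$
Eq. (14) holds with $(w^\circ,u,q)$ in place of $(w^*,v,a)$. Lemma 2 therefore gives Eq. (8) once the growth bound is checked. For $\lambda>0$, this is immediate from $\|\widehat\beta\|\le\|\widehat h\|/\lambda$.

Now let $\lambda=0$, and let $\widehat\beta$ be square integrable at sample sizes $(n_0,m_0)$. For a set $I$ of training indices, put
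$$
z_i=\varphi(x_i^{\rm tr}),\qquad G_I=\sum_{i\in I}z_iz_i^\top,\qquad U_I=\|\max(0_b,G_I^{-1}\widehat h)\|\quad(|I|\ge n_0).
$$
If $|I|>n_0$, the numbers $t_i=1-z_i^\top G_I^{-1}z_i=\det G_{I\setminus\{i\}}/\det G_I$, $i\in I$, are positive and sum to $|I|-b$. Summing the Sherman-Morrison identities $t_iG_{I\setminus\{i\}}^{-1}=t_iG_I^{-1}+G_I^{-1}z_iz_i^\top G_I^{-1}$, as in Dereziński and Warmuth (2018), gives
$$
G_I^{-1}=\sum_{i\in I}\frac{t_i}{|I|-b+1}\,G_{I\setminus\{i\}}^{-1}.
$$
The map $y\mapsto\|\max(0_b,y)\|$ is convex and positively homogeneous, so $U_I\le\max_{i\in I}U_{I\setminus\{i\}}$. By induction,
$$
\|\widehat\beta\|^2\le n_{\rm tr}^2\sum_{|I|=n_0}U_I^2 .
$$
For $n_{\rm te}\ge m_0$, the vector $\widehat h$ is the average of the test means over all subsets of size $m_0$. Jensen's inequality thus gives $\mathbb E[U_I^2]=O(1)$ for $|I|=n_0$.

Let $\kappa(\cdot)$ denote the smallest eigenvalue, which is superadditive. Put $\rho=\mathbb E[e^{-\kappa(G_I)}]<1$ for $|I|=n_0$, and choose $c>0$ with $e^c\rho^{1/n_0}<1$. If $\kappa(\widehat H)\ge c$, then $\|\widehat\beta\|\le\|\widehat h\|/c$. Otherwise, for each $I$ of size $n_0$, the complement $I^{\mathsf c}$ satisfies $\kappa(G_{I^{\mathsf c}})<cn_{\rm tr}$. This last event is independent of $U_I$. Splitting $I^{\mathsf c}$ into blocks of size $n_0$ and using Markov's inequality bounds its probability by $e^{cn_{\rm tr}}\rho^{\lfloor n_{\rm tr}/n_0\rfloor-1}$. Hence $Y=\|\widehat\beta\|^2\,\mathbf 1\{\kappa(\widehat H)<c\}$ satisfies
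$$
\mathbb E[Y]=O\big(n_{\rm tr}^{n_0+2}(e^c\rho^{1/n_0})^{n_{\rm tr}}\big)=o(1/n),
$$
which establishes Eq. (5). ∎

## Appendix E. Norm Bound for uLSIF

This appendix proves Theorem 5.

By (2), $\widehat\alpha(\lambda')=0_b$ for $\lambda'\ge\max_\ell\widehat h_\ell$. As in the original proof, this gives the first inequality. For the second, $0\le\widehat\beta^\top\varphi(x)\le1_b^\top\widehat\beta$ implies $\|\widehat\beta\|_{\widehat H}\le1_b^\top\widehat\beta$, while $s^\top\widehat\beta\ge(\min_\ell s_\ell)\,1_b^\top\widehat\beta$. ∎
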